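# INTEGRATED SQUARE OF A DENSITY: SHARP NORMAL APPROXIMATIONS BEYOND BOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

We determine the accuracy of the normal approximation for the kernel U-statistic estimator of $\int f^2$, both standardized and studentized. Delatte (2026) proved asymptotic normality for bounded densities on the line. We first show that no assumption on the distribution is needed. For the usual non-negative kernels and every law on $\mathbb R^d$, the Kolmogorov error is at most $C\{p^{1/2}+(n^2p)^{-1/6}\}$, where $p$ is the probability that two observations lie within one bandwidth. Both exponents are sharp. We then find the exact order of the worst-case error over balls of $B^s_{2,\infty}(\mathbb R^d)$ at the rate-optimal bandwidth. It is $n^{-4s/(4s+d)}$ for $s<d/4$, $n^{-1/2}\log n$ at $s=d/4$, and $n^{-1/2}$ for $s>d/4$. Finally, we prove a uniform Edgeworth expansion for the studentized statistic when $s<d/4$, where the estimator is not asymptotically linear. For bounded densities it yields feasible critical values whose error is of smaller order than that of the Wald critical values.

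**Keywords:** U-statistic; Berry–Esseen bound; Edgeworth expansion; studentization; semiparametric inference

## 1 Introduction

### 1.1 Motivation and results overview

Wald intervals in semiparametric models are usually justified by reducing the estimator to a sample mean. The reduction fails when the nuisance parameter is rough, and the functional $\int f^2$ is the standard example. On the line, its minimax rate changes from $\sqrt n$ to $n^{4s/(4s+1)}$ at smoothness $s=1/4$ (Bickel and Ritov, 1988). Below this threshold, the kernel estimator of Hall and Marron (1987) and Giné and Nickl (2008) is dominated by its quadratic Hoeffding term.

Delatte (2026, Proposition 3.1 and Corollary 3.4) showed that this estimator is asymptotically normal on both sides of the threshold when $f$ is bounded, and supplied an unbiased variance estimator. That paper states, without full proof, a rate of approximation for the standardized statistic. It gives none for the studentized statistic, on which the intervals are based. We strengthen its theorem in three ways, in every dimension and for both statistics.

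1. **No assumption on the distribution.** Proposition 3.3 is a finite-sample bound for all laws, including singular ones. When the average number of neighbors of an observation tends to zero, it gives the exact order of the error for every sequence of laws.
2. **Exact rates over Besov balls.** Proposition 3.4 gives matching upper and lower bounds without boundedness. It covers densities with $\int f^3=\infty$ and reveals a logarithm at the phase transition.
3. **The leading error term.** Proposition 4.1 identifies this term in the nonparametric regime, and Corollary 4.2 removes it for bounded densities.

The main difficulty is that a peak of the density can contribute much more to the fourth cumulant than to the third. Bounds based on fourth moments then lose a power of $n$. We therefore prove a bound of third-moment type for studentized U-statistics, Proposition 3.1, which does not require either Hoeffding term to dominate.

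Our approximations are centered at the mean of the estimator. As in Delatte (2026), two-sided intervals for $\int f^2$ also need a known bias bound. We do not treat adaptation to $s$.

### 1.2 Literature overview

Central limit theorems for U-statistics with $n$-dependent kernels go back to Hall (1984), Jammalamadaka and Janson (1986), and de Jong (1987). In the notation of Section 2, the criterion of Jammalamadaka and Janson is $(1+N)/\sigma\to0$. The qualitative normal limits for the *standardized* statistic below can be deduced from it, and we do not claim them as new. For $\int f^2$, Källberg and Seleznjev (2012) proved standardized and studentized limits, without rates, for the uniform kernel and $f\in L^3$. Robins et al. (2016) treated general quadratic estimators.

Quantitative results for standardized statistics include Döbler and Peccati (2019) and, for Poisson samples, Reitzner and Schulte (2013). Azmoodeh and Peccati (2015) obtained optimal rates for Poisson edge counts with a bounded continuous density. Bounds for studentized U-statistics, such as that of Leung, Shao, and Zhang (2023), rely on a dominant linear term. The closest Edgeworth expansions are those of Cattaneo, Farrell, Jansson, and Masini (2024) for average derivatives. They assume asymptotic linearity and leave departures from it to future work.

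Our proofs borrow several ideas. The use of resampled coordinates in Stein's method follows Chatterjee (2008). The antisymmetry argument for the Kolmogorov distance is due to Shao and Zhang (2019). Lemma A.2 extends the randomized concentration inequality of Chen and Shao (2007) from sums to quadratic statistics. Lower bounds through third cumulants follow Nourdin and Peccati (2009). Section A.6 uses the differential equation method of Tikhomirov (1980) and the symmetrization of Götze (1979).

### 1.3 Notations

The variables $X,X_1,X_2,\dots$ are i.i.d. with law $P$, and $n\ge4$. For a function $g$ we write $\mathbb Eg=\mathbb Eg(X)$, and for a kernel $g_{ij}=g(X_i,X_j)$. The expectation of $Y$ on an event $\mathcal E$ is $\mathbb E[Y;\mathcal E]$. The standard normal density, distribution function and quantiles are $\phi$, $\Phi$ and $z_\alpha$, and
$$d_K(Y)=\sup_x|\mathbb P(Y\le x)-\Phi(x)|.$$
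We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Outside Proposition 3.1 and its proof, constants may depend on the kernel, the dimension and the parameters of the class.

## 2 The estimator and local regularity conditions

### 2.1 U-statistic and unbiased variance estimator

Let $K:\mathbb R^d\to\mathbb R$ be even, bounded and integrable with $\int K=1$, and put $K_h=h^{-d}K(\cdot/h)$. Define
$$U_n=\binom n2^{-1}\sum_{i<j}K_h(X_i-X_j),\qquad
V_n=U_n^2-\frac{\sum_{i,j,l,r\text{ distinct}}K_h(X_i-X_j)K_h(X_l-X_r)}{n(n-1)(n-2)(n-3)}.$$
Then $\mathbb EV_n=\operatorname{Var}U_n$. Expanding $U_n^2$ shows that $V_n$ is the estimator $V_{U,n}$ of Delatte (2026). We study
$$W=\frac{U_n-\mathbb EU_n}{\sqrt{\operatorname{Var}U_n}},\qquad D=\frac{V_n}{\operatorname{Var}U_n}-1,\qquad T=\frac{U_n-\mathbb EU_n}{\sqrt{V_n}}.$$
A ratio is set to zero if the variance or variance estimate in its denominator is not positive.

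These statistics are unchanged if $K_h(x-y)$ is replaced by $k(x,y)=K((x-y)/h)/\|K\|_\infty$. Put
$$S=\sum_{i<j}k_{ij},\quad \sigma^2=\operatorname{Var}S,\quad \mu(x)=n\mathbb E|k(x,X)|,\quad N=\sup\mu,\quad M_j=\mathbb E\mu^j.$$
Thus $\mu(x)$ measures the expected number of neighbors of $x$. Hoeffding's formula gives
$$\sigma^2=\binom n2\operatorname{Var}k_{12}+n(n-1)(n-2)\operatorname{Var}\mathbb E[k_{12}\mid X_1]\le n(M_1+M_2).\tag{2.1}$$

### 2.2 Regular kernels and Besov balls

We call $K$ *regular* if it is bounded away from zero near the origin and $0\le K(u)\le\bar K(|u|)$ for a bounded non-increasing $\bar K$ with $\int\bar K(|u|)\,du<\infty$. The Gaussian, Epanechnikov and uniform kernels are regular. Regularity is assumed only where stated.

Let $f_{\ge\rho}$ be the function with Fourier transform $\hat f(\xi)1\{|\xi|\ge\rho\}$. For $s,B,\delta>0$, let $\mathcal F_s$ be the set of densities such that
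$$\|f_{\ge\rho}\|_2\le B(1\vee\rho)^{-s}\quad\text{for all }\rho\ge0,\tag{2.2}$$
and such that $\int f^2\ge\delta$ if $s\le d/4$, or $\operatorname{Var}f(X)\ge\delta$ if $s>d/4$. Condition (2.2) defines a ball for one of the standard equivalent norms of $B^s_{2,\infty}(\mathbb R^d)$. With $\mathcal F_s$ we always use the bandwidth $h\asymp n^{-2/(4s+d)}$.

## 3 Normal approximations

All proofs are in the Supplementary Material.

### 3.1 A general bound for studentized U-statistics

The definitions of $W,D,T$ make sense for any symmetric kernel $k$ on any measurable space. Call $\varepsilon\in(0,1]$ *admissible* if
$$\varepsilon\ge\frac1{\sqrt n}\vee\frac1\sigma\vee\frac{N^2}{\sigma^2}\qquad\text{and}\qquad n\mathbb E[\mu^3;\mu>\varepsilon\sigma]\le\varepsilon\sigma^3.\tag{3.1}$$
In particular, $\varepsilon_0=n^{-1/2}+(1+N)/\sigma$ is admissible whenever it is at most one.

**Proposition 3.1.** *Let $|k|\le1$ and let $\varepsilon$ be admissible. With $C$ absolute and $C_A$ depending only on $A$:*

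1. *$d_K(W)+d_K(T)\le C\varepsilon$ and $\mathbb ED^2\le C\varepsilon^{3/2}$.*
2. *For every $A\ge1$,*
$$|\mathbb EW^3|\le \frac{C\varepsilon}A+C_A\{d_K(W)+\varepsilon^{5/4}\},\qquad |\mathbb E[DW]|\le\frac{C\varepsilon}A+C_A\{d_K(T)+\varepsilon^{5/4}\}.$$

Part 2 supplies lower bounds. If $\varepsilon\to0$ and both moments are of exact order $\varepsilon$, then so are both distances. Part 1 extends asymptotic normality to the whole domain of the functional.

**Corollary 3.2.** *Let $f\in L^2$ and $h\to0$. Then $d_K(W)\to0$ if and only if $n^2h^d\to\infty$. In that case $d_K(T)\to0$ and $V_n/\operatorname{Var}U_n\to1$ in mean square.*

**Remark 3.1.** For a fixed bounded $f$ with $\operatorname{Var}f(X)>0$, we have $N\lesssim nh^d$ and $\sigma^2\gtrsim n^2h^d+n^3h^{2d}$. Hence $\varepsilon_0\lesssim n^{-1/2}\vee(n^2h^d)^{-1/2}$. This proves the rate announced for $W$ in Delatte (2026, Section 3.2) and extends it to $T$.

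### 3.2 Normal approximations for arbitrary distributions

Let $p=\mathbb P(|X_1-X_2|\le h)$.

**Proposition 3.3.** *Let $K$ be regular.*

1. *There is $C=C(K,d)$ such that, for every law $P$ on $\mathbb R^d$, every $n\ge4$ and every $h>0$,*
$$d_K(W)+d_K(T)\le C\{p^{1/2}+(n^2p)^{-1/6}\}.$$
*If $K$ has compact support, neither exponent can be improved for either statistic.*
2. *Let $P$ and $h$ vary with $n$ so that $n^2p\to\infty$. Suppose that $np\to0$, or that $np=O(1)$ and $M_3\to\infty$. Then*
$$d_K(W)\asymp d_K(T)\asymp\Lambda:=\frac{M_1+M_3}{\sqrt n\,(M_1+M_2)^{3/2}}.$$

**Remark 3.2.** Uniform statements need a lower bound on $n^2p$, since $\mathbb E|W|\le2\mathbb ES/\sigma\lesssim(n^2p)^{1/2}$ for regular $K$ and small $p$. Cut a density on the line at its $J$-quantiles and insert gaps of length $2h$. This preserves all $L^r$ norms and makes $p\le1/J$. Letting $J\to\infty$ shows that $\sup d_K(W)\ge1/2$ over any non-empty class defined through such norms alone. The uniform limit in Proposition 3.2 of Delatte (2026) therefore needs a further condition, such as $\inf_f n^2p\to\infty$.

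### 3.3 Exact rates over balls of $B^s_{2,\infty}(\mathbb R^d)$

Define
$$r_n=\begin{cases}n^{-4s/(4s+d)}&\text{if }s<d/4,\\ n^{-1/2}\log n&\text{if }s=d/4,\\ n^{-1/2}&\text{if }s>d/4.\end{cases}$$

**Proposition 3.4.** *For every $s>0$,*
$$\sup_{f\in\mathcal F_s}\{d_K(W)+d_K(T)\}\lesssim r_n.$$
*If $K$ is regular, then $d_K(W)\asymp d_K(T)\asymp r_n$ as $n\to\infty$ in each of the following cases:*

1. *$s<d/4$, uniformly over all $f\in\mathcal F_s$;*
2. *$s=d/4$ and $f(x)\propto|x|^{-d/4}e^{-|x|^2}$;*
3. *$s>d/4$ and $f$ is the standard Gaussian density.*

*The last two densities belong to $\mathcal F_s$ when $B$ is large and $\delta$ is small.*

## 4 Edgeworth expansion and confidence intervals

**Proposition 4.1.** *Let $s<d/4$ and let $K$ be continuous. Uniformly in $x\in\mathbb R$ and $f\in\mathcal F_s$,*
$$\mathbb P(W\le x)=\Phi(x)-\frac{\mathbb EW^3}6(x^2-1)\phi(x)+o(r_n),$$
$$\mathbb P(T\le x)=\Phi(x)+\Big\{\frac{\mathbb E[DW]}2x^2-\frac{\mathbb EW^3}6(x^2-1)\Big\}\phi(x)+o(r_n).$$

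For intervals, suppose that $|1-\hat K(\xi)|\le C_K(1\wedge|\xi|^r)$ for some $r>2s$. Put $b_n=C_KB^2h^{2s}r/(r-2s)$ and $\mathrm{se}=\sqrt{V_n\vee0}$.

**Corollary 4.2.**

1. *For every $s>0$, uniformly over $\mathcal F_s$, the interval $U_n\pm(z_{1-\alpha/2}\,\mathrm{se}+b_n)$ covers $\int f^2$ with probability at least $1-\alpha-Cr_n$. Its expected length is $O(n^{-1/2}\vee n^{-4s/(4s+d)})$.*
2. *In the setting of Proposition 4.1, restrict $\mathcal F_s$ to a ball of $L^\infty$. Then, uniformly,*
$$\mathbb P(T\le x)=\Phi(x)+\frac\gamma6(2x^2+1)\phi(x)+o(r_n),\qquad \gamma=\frac{\int K^3}{(\int K^2)^{3/2}}\Big\{\binom n2h^d\int f^2\Big\}^{-1/2}.$$
*Define $\hat\gamma$ by replacing $\int f^2$ with $U_n$, with $\hat\gamma=0$ if $U_n\le0$. Put $\hat c(x)=x-\hat\gamma(2x^2+1)/6$. For each $x$, uniformly in $f$,*
$$\mathbb P(T\le\hat c(x))=\Phi(x)+o(r_n).$$
*The lower bound $U_n-\hat c(z_{1-\alpha})\,\mathrm{se}-b_n$ and the upper bound $U_n-\hat c(z_\alpha)\,\mathrm{se}+b_n$ for $\int f^2$ each have level at least $1-\alpha-o(r_n)$.*

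# Supplementary Material

## A Proofs

### A.1 Moment bounds

Fix an admissible $\varepsilon$ and put $m=\varepsilon\vee(\mu/\sigma)$. By (3.1),
$$\varepsilon\le m\le\sqrt\varepsilon,\quad n\mathbb E[m^3;m>\varepsilon]\le\varepsilon,\quad n\mathbb E[m^2;m>\varepsilon]\le1,\quad \mathbb Em^2\le2\varepsilon^2.\tag{A.1}$$
For a symmetric kernel $g$, write $\langle g\rangle(x)=n\mathbb E|g(x,X)|$. In the Hoeffding decomposition of $\sum_{i<j}g_{ij}$, the linear kernel is bounded by $\langle g\rangle+\mathbb E\langle g\rangle$. The canonical kernel $\pi g$ satisfies
$$|\pi g|\le4\sup|g|,\qquad\langle\pi g\rangle\le2\langle g\rangle+2\mathbb E\langle g\rangle.\tag{A.2}$$

**Tame statistics.** Let $F=L+Q$ with $L=\sum_i\ell_i$, $\ell_i=\ell(X_i)$ and $Q=\sum_{i<j}w_{ij}$. Here $\mathbb E\ell=0$, and $w$ is symmetric with $\mathbb Ew(x,X)=0$. We call $F$ *tame* if
$$\operatorname{Var}F\lesssim1,\qquad|\ell|\lesssim m,\qquad|w|\lesssim\varepsilon,\qquad\langle w\rangle\lesssim m.$$
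Since $\mathbb Em\lesssim\varepsilon\le m$, the statistic $W$ is tame with absolute constants. Bounded linear combinations of tame statistics are tame. In Sections A.1–A.3, the constants in a conclusion depend only on those in its hypotheses.

For tame $F$, define
$$v(x)=n\mathbb Ew(x,X)^2,\qquad e^2=n^{-1}+\ell^2+v+m^21\{m>\varepsilon\},\qquad \nu=(n\mathbb Ev^2)^{1/2}+n^{-1},$$
$$\beta(x)=e(x)m(x)+n\mathbb E[|w(x,X)|e(X)].$$
We have $v\lesssim\varepsilon m$ and $e\lesssim m$. Splitting according to whether $m>\varepsilon$ gives
$$n\mathbb Ee^2\lesssim1,\qquad n\mathbb E[e^2m]\lesssim\varepsilon,\qquad n\mathbb E[vm^2]\lesssim\varepsilon^2,\qquad\nu\lesssim\varepsilon.\tag{A.3}$$
By Cauchy–Schwarz, the square of the second term of $\beta(x)$ is at most $Cm(x)\,n\mathbb E[|w(x,X)|e(X)^2]$. Together with (A.3), this yields
$$\beta\lesssim\sqrt\varepsilon\,m,\qquad n\mathbb E[\beta^2/m]\lesssim\varepsilon,\qquad n\mathbb E[\beta e]\lesssim\varepsilon.\tag{A.4}$$

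**Small statistics.** A centered statistic $G$ is *small* (relative to $F$) if $G=G_1+G_2+G_3$, where:

- $G_1=\sum_i\{b(X_i)-\mathbb Eb\}$ with $|b|\lesssim\beta$;
- $G_2$ is canonical of order two, $\varepsilon^{-1/2}G_2$ is tame, and $\|G_2\|_2\lesssim\varepsilon$;
- $\|G_3\|_2\lesssim\nu$.

Put $G^\circ=G_1+G_2$. By (A.4), $\varepsilon^{-1/2}G^\circ$ is tame, and
$$\mathbb EG^2+\mathbb E(G^\circ)^2\lesssim\varepsilon^{3/2},\qquad|\mathbb E[GF]|+|\mathbb E[G^\circ F]|\lesssim\varepsilon.\tag{A.5}$$

**Resampling.** Let $(X_i')$ be an independent copy of the sample, and $Z_i=(X_i,X_i')$. Write $G^{(i)}$ for $G$ with $X_i$ replaced by $X_i'$, and $\mathbb E_i$ for integration over $X_i$. Put
$$\Delta_iG=G-G^{(i)},\qquad \Gamma(G,G')=\tfrac12\sum_i\mathbb E[\Delta_iG\,\Delta_iG'\mid X_1,\dots,X_n].$$
If $G$ is canonical of order $j$, then
$$\mathbb E\Gamma(G,G')=\sum_i\mathbb E[(G-\mathbb E_iG)G']=j\,\mathbb E[GG'].\tag{A.6}$$
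Set $\tilde F=L+Q/2$ and $\tau=\Gamma(\tilde F,F)$, so that $\mathbb E\tau=\operatorname{Var}F$. Also set $\|R\|_*^2=\mathbb ER^2+\sum_i\mathbb E(\Delta_iR)^2$. By (A.6), $\|R\|_*\le3\|R\|_2$ when $R$ is a sum of functions of at most four observations.

We abbreviate $\Delta_i=\Delta_iF=a_i+y_i$, where
$$a_i=\ell(X_i)-\ell(X_i'),\qquad y_i=\sum_{j\ne i}y_{ij},\qquad y_{ij}=w(X_i,X_j)-w(X_i',X_j).$$
A bar denotes the sum of the values at $X_i$ and $X_i'$, as in $\bar m_i=m(X_i)+m(X_i')$. The first three bounds of (A.3) hold with bars, because $\mathbb Em^2\lesssim\varepsilon^2$.

Given $Z_i$, the $y_{ij}$ are independent, centered and $O(\varepsilon)$, with total variance at most $2\bar v_i$. Hence $\mathbb E[\Delta_i^2\mid Z_i]\lesssim\bar e_i^2$ and $\mathbb E[\Delta_i^4\mid Z_i]\lesssim\bar e_i^2\bar m_i^2$. It follows that
$$\sum_i\mathbb E|\Delta_i|^3\lesssim\varepsilon,\qquad\sum_i\mathbb E\Delta_i^4\lesssim\varepsilon^{3/2}.\tag{A.7}$$

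**Lemma A.1.** *Let $F$ and $F'$ be tame, and put $q_i=\sum_{j\ne i}w_{ij}$.*

1. *For $\xi_i\in\{\ell_i^2,\ell_iq_i,q_i^2\}$, the statistics $\sum_i\xi_i$ and $\sum_i\mathbb E_i\xi_i$ are small after centering. So are $\sum_{i<j}w_{ij}^2$, $\tau$ and $\Gamma(F,F)$.*
2. *$\operatorname{Var}\Gamma(F,F')\lesssim\varepsilon^{3/2}$ and $\|F\|_4^2\lesssim\operatorname{Var}F+\varepsilon^{3/4}$.*
3. *For $F=W$, the statistic $D$ is small, and up to a term of $L^2$ norm $O(1/n)$,*
$$1+D=\sum_i(\ell_i+q_i)^2-\sum_{i<j}w_{ij}^2.\tag{A.8}$$

*Proof.* 1. Consider the kernels
$$g^{(1)}=\{\ell(x)+\ell(y)\}w(x,y),\qquad g^{(2)}=w(x,y)^2,\qquad g^{(3)}=n\mathbb E[w(x,X)w(y,X)].$$
Each satisfies
$$|g|\lesssim\varepsilon^{3/2},\qquad\langle g\rangle\lesssim\sqrt\varepsilon\,m,\qquad n|\mathbb Eg(x,X)|\lesssim\beta(x),\qquad n^2\mathbb Eg_{12}^2\lesssim n\mathbb E[vm^2]\lesssim\varepsilon^2.$$
These follow directly from tameness, except for the last bound for $g^{(3)}$. There, $2|w_{12}w_{34}|\le w_{12}^2+w_{34}^2$ gives
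$$n^4\mathbb E[w_{12}w_{23}w_{34}w_{41}]\le n^4\mathbb E[w_{12}^2|w_{23}w_{41}|]\lesssim n^2\mathbb E[w_{12}^2m(X_1)m(X_2)]\le n\mathbb E[vm^2].$$
Thus $\sum_{i<j}g_{ij}$ and its linear part are small after centering. So are $\sum_i\ell_i^2$ and $\sum_iv(X_i)$, since $e^2\lesssim\beta$.

Now $\sum_i\ell_iq_i=\sum_{i<j}g^{(1)}_{ij}$, with linear part $\sum_i\mathbb E_i[\ell_iq_i]$. Moreover,
$$\sum_iq_i^2=2\sum_{i<j}g^{(2)}_{ij}+\frac{2(n-2)}n\sum_{i<j}g^{(3)}_{ij}+\sum_{i,j,l\text{ distinct}}\big(w_{ij}w_{il}-\mathbb E_i[w_{ij}w_{il}]\big),$$
$$\sum_i\mathbb E_iq_i^2=\frac{n-1}n\sum_jv(X_j)+\frac{2(n-2)}n\sum_{i<j}g^{(3)}_{ij}.$$
The triple sum is canonical, so its variance is $O(n^3\mathbb E[w_{12}^2w_{13}^2])=O(\nu^2)$. Finally, $\tau$ and $\Gamma(F,F)$ are fixed linear combinations of the sums $\sum_i(\xi_i+\mathbb E_i\xi_i)$.

2. The variance bound follows from part 1, (A.5) and polarization. Next, $|a^3-b^3|\le\frac32|a-b|(a^2+b^2)$. By (A.6) and the exchangeability of $X_i$ and $X_i'$,
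$$\mathbb EF^4=\mathbb E\Gamma(\tilde F,F^3)\le\tfrac32\mathbb E\big[F^2\{\Gamma(\tilde F,\tilde F)+\Gamma(F,F)\}\big].$$
Cauchy–Schwarz gives the claim.

3. Adding a constant to the kernel does not change $V_n$. We may therefore use
$$\kappa_{ij}=\frac{k_{ij}-\mathbb Ek_{12}}\sigma=w_{ij}+\frac{\ell_i+\ell_j}{n-1}.$$
Let $J$ be the part of $W^2=(\sum_{i<j}\kappa_{ij})^2$ that comes from intersecting pairs. Then
$$1+D=J-\frac{4n-6}{(n-2)(n-3)}(W^2-J),\qquad J=\sum_i\Big(\ell_i+q_i+\frac{L-\ell_i}{n-1}\Big)^2-\sum_{i<j}\kappa_{ij}^2.$$
The difference between $J$ and the right side of (A.8) is a combination of $L^2$, $LQ$, $\sum_i\ell_i^2$ and $\sum_i\ell_iq_i$ with coefficients $O(1/n)$. These terms, $W^2$, and the right side of (A.8) are bounded in $L^2$ by parts 1 and 2. This proves (A.8). Since $\mathbb ED=0$, the statistic $D$ is small once the centered remainder is placed in $D_3$. □

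### A.2 A randomized concentration inequality

**Lemma A.2.** *Let $F$ be tame with variance one. For every statistic $R$ and every $z\in\mathbb R$,*
$$\mathbb P(|F-z|\vee\varepsilon\le|R|)\lesssim\varepsilon^{3/2}+\frac{\|R\|_*}{1+|z|}.\tag{A.9}$$
*In particular, applying this to $|R|+\varepsilon$,*
$$\mathbb P(|F-z|\le|R|)\lesssim\varepsilon+\frac{\|R\|_*}{1+|z|}.\tag{A.10}$$

*Proof.* (*Part A*) By (A.7), we can choose $\eta=C_0\varepsilon\ge\sum_i\mathbb E|\Delta_i|^3$. Put $\zeta(t)=|t|(|t|\wedge\eta)$ and $H=\sum_i\zeta(\Delta_i)$. Since $\zeta(t)\ge t^2-|t|^3/(4\eta)$ and $\sum_i\mathbb E\Delta_i^2\ge2$, we have $\mathbb EH\ge7/4$.

The variable $H'=\sum_{i\ge2}\zeta(\Delta_i-y_{i1})$ does not depend on $Z_1$. The Efron–Stein inequality therefore gives $\operatorname{Var}H\le n\mathbb E(H-H')^2$. Using $|\zeta(t+y)-\zeta(t)|\le|y|(2|t|+|y|)$ and Cauchy–Schwarz with weights $|y_{i1}|$, we obtain
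$$\operatorname{Var}H\lesssim n\mathbb E\Delta_1^4+n^2\mathbb E\Big[\Big(\sum_{l\ge2}|y_{l1}|\Big)|y_{21}|\Big\{a_2^2+y_{21}^2+\Big(\sum_{l\ge3}y_{2l}\Big)^2\Big\}\Big].$$
Condition on $Z_1,Z_2$. The pairs $(|y_{l1}|,y_{2l})$, $l\ge3$, are then independent and the $y_{2l}$ are centered, so the cross terms of the last square vanish. Each $|y_{l1}|$ is $O(\varepsilon)$, and their conditional means sum to $O(\sqrt\varepsilon)$. Hence
$$\operatorname{Var}H\lesssim\varepsilon^{3/2}+\sqrt\varepsilon\,n^2\mathbb E[|y_{21}|(\bar e_2^2+y_{21}^2)]\lesssim\varepsilon^{3/2}+\sqrt\varepsilon\,\{n\mathbb E[\bar m_2\bar e_2^2]+\varepsilon\}\lesssim\varepsilon^{3/2}.$$
Thus $\mathbb P(H<1)\lesssim\varepsilon^{3/2}$.

(*Part B*) Replacing $F$ by $-F$ if needed, assume $z\ge0$. Put
$$\rho=(1+C_0)|R|\wedge\frac{1+z}2,\qquad\mathcal E=\{|F-z|+\eta\le\rho\}.$$
By Markov's inequality, the probability in (A.9) is at most $\mathbb P(\mathcal E)+C\|R\|_2/(1+z)$.

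Let $\Psi(t,r)=(t-z+r)_+\wedge2r$ for $0\le r\le(1+z)/2$. This function is non-decreasing in $t$, is 2-Lipschitz in $r$, and vanishes for $t\le t_*:=(z-1)/2$. On $\mathcal E$, the function $\Psi(\cdot,\rho)$ has slope one on $[F-\eta,F+\eta]$. We apply (A.6), changing first $F$ and then $\rho$:
$$2\mathbb E[(L+2Q)\Psi(F,\rho)]=\sum_i\mathbb E[\Delta_i\cdot\Delta_i\Psi(F,\rho)]\ge\mathbb E[H;\mathcal E]-2\sum_i\mathbb E[|\Delta_i||\Delta_i\rho|;F^{(i)}>t_*].$$
By exchangeability, $F^{(i)}$ may be replaced by $F$ in the last event. Cauchy–Schwarz and Lemma A.1(2) then give
$$\mathbb E[H;\mathcal E]\lesssim\|R\|_*\,\mathbb E[(L+2Q)^2+\Gamma(F,F);F>t_*]^{1/2}\lesssim\|R\|_*\,\mathbb P(F>t_*)^{1/4}\lesssim\frac{\|R\|_*}{1+z}.$$
Finally, $\mathbb P(\mathcal E)\le\mathbb E[H;\mathcal E]+\mathbb P(H<1)$. □

### A.3 Proof of the general bound

**Lemma A.3.** *If $F$ is tame with variance one, then $d_K(F)\lesssim\varepsilon$.*

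*Proof.* (*Part A*) We first show that, for small $G$ and non-decreasing $\chi$ with $|\chi|\le2$,
$$|\mathbb E[G\chi(F)]|\lesssim\varepsilon.\tag{A.11}$$
The terms $G_2$ and $G_3$ have $L^2$ norm $O(\varepsilon)$. By (A.4), so does the part of $G_1$ built from $b1\{m=\varepsilon\}$. The remaining part contributes
$$n\int_{\{m>\varepsilon\}}b(x)\,\mathbb E[\chi(F+R_x)-\chi(F)]\,dP(x),\qquad R_x=\ell(x)+\sum_{j\ge2}w(x,X_j)-\ell_1-q_1.$$
Here $\|R_x\|_*\lesssim e(x)+n^{-1/2}\lesssim e(x)$, and $\varepsilon\le e(x)$ on the domain of integration. Up to a constant, $\chi$ is a mixture of indicators of half-lines with total mass at most four. By (A.10), the inner expectation is $O(e(x))$. The bound $n\mathbb E[\beta e]\lesssim\varepsilon$ proves (A.11).

(*Part B*) Let $\psi$ be the bounded solution of $\psi'(t)-t\psi(t)=1\{t\le z\}-\Phi(z)$. The function $t\psi(t)$ is increasing and bounded by one in absolute value (Chen, Goldstein, and Shao, 2011, Lemma 2.3). Put $\chi(t)=t\psi(t)+1\{t>z\}$. The increments of $\chi$ dominate those of $\psi'$, so
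$$|\psi(t)-\psi(u)-(t-u)\psi'(t)|\le(t-u)\{\chi(t)-\chi(u)\}.$$
By (A.6), $\mathbb E[F\psi(F)]=\mathbb E\Gamma(\tilde F,\psi(F))$. Also $|\Delta_i\tilde F|\le|a_i|+|y_i|$, and exchanging $X_i$ with $X_i'$ changes the sign of $(|a_i|+|y_i|)\Delta_i$. Therefore
$$|\mathbb P(F\le z)-\Phi(z)|\le|\mathbb E[(\tau-1)\psi'(F)]|+\mathbb E\Big[\chi(F)\sum_i(|a_i|a_i+u_i)\Big],$$
where $u_i=|a_i|y_i+|y_i|(a_i+y_i)$.

The first term is $O(\varepsilon)$ by (A.11), since $\psi'$ is a difference of bounded monotone functions. The conditional mean of $\sum_i|a_i|a_i$ given the sample is a centered linear statistic with kernel $O(e^2)$. It is small, so (A.11) applies to it as well.

It remains to bound $\sum_iu_i$. Let $u_i^{[j]}$ be $u_i$ with $y_{ij}$ deleted from $y_i$. It does not depend on $Z_j$. By antisymmetry, both $u_i$ and $u_i^{[j]}$ integrate to zero over $Z_i$. Hence $\mathbb E[u_iu_j]=\mathbb E[(u_i-u_i^{[j]})(u_j-u_j^{[i]})]$ for $i\ne j$. We also have
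$$|u_1|\le2|a_1y_1|+y_1^2,\qquad|u_1-u_1^{[2]}|\le2|y_{12}|\,(|a_1|+|y_1-y_{12}|+|y_{12}|).$$
Conditioning on $Z_1$ gives
$$\mathbb E\Big(\sum_iu_i\Big)^2\le n\mathbb Eu_1^2+n^2\mathbb E(u_1-u_1^{[2]})^2\lesssim n\mathbb E[\bar v_1\bar m_1^2]\lesssim\varepsilon^2.\qquad\square$$

*Proof of Proposition 3.1(1).* Lemmas A.1 and A.3 and (A.5) give the claims on $W$ and $D$. For $T$, we may assume that $\varepsilon$ is below a small absolute constant. By monotonicity, it suffices to treat $|x|\le\log(1/\varepsilon)$.

The statistic $W-xD^\circ/2$ is tame. By (A.5), its variance is
$$\varsigma_x^2=1-x\mathbb E[D^\circ W]+O(x^2\varepsilon^{3/2})=1+O(|x|\varepsilon).\tag{A.12}$$
Put $F_x=(W-xD^\circ/2)/\varsigma_x$ and $R=|D_3|+(D^\circ)^2$. Lemma A.1(2), applied to $\varepsilon^{-1/2}D^\circ$, gives $\|D^\circ\|_4^2\lesssim\varepsilon^{3/2}$. Both $D_3$ and $(D^\circ)^2$ are sums of functions of at most four observations. Hence
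$$\|R\|_*\lesssim\nu+\varepsilon^{3/2}\lesssim\varepsilon.\tag{A.13}$$

On $\{|D|\le1/2\}$, the identity $D^2=DD^\circ+DD_3$ implies $D^2\le R$. On that event,
$$|\sqrt{1+D}-1-D^\circ/2|\le(D^2+|D_3|)/2\le R.$$
Since $\mathbb P(|D|>1/2)\lesssim\varepsilon^{3/2}$, we obtain
$$|\mathbb P(T\le x)-\mathbb P(F_x\le x/\varsigma_x)|\le\mathbb P\big(|F_x-x/\varsigma_x|\le|x|R/\varsigma_x\big)+C\varepsilon^{3/2}.\tag{A.14}$$
The right side is $O(\varepsilon)$ by (A.10). Lemma A.3 gives $d_K(F_x)\lesssim\varepsilon$, and (A.12) gives $|\Phi(x/\varsigma_x)-\Phi(x)|\lesssim\varepsilon x^2\phi(x/2)\lesssim\varepsilon$. □

**Lemma A.4.** *Let $F$ be tame and $G$ small. Then $\mathbb EF^3=2\mathbb E[\tau F]=O(\varepsilon)$. For $\psi\in C^3$ and $[\psi]=\|\psi'\|_\infty+\|\psi'''\|_\infty$,*
$$\mathbb E[F\psi(F)]=\mathbb E[\tau\psi'(F)]+O(\varepsilon^{3/2}\|\psi'''\|_\infty),\tag{A.15}$$
$$\mathbb E[G\psi(F)]=\mathbb E[GF]\,\mathbb E\psi'(F)+O\big(\varepsilon^{5/4}[\psi]+\nu\|\psi(F)-F\,\mathbb E\psi'(F)\|_2\big).\tag{A.16}$$

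*Proof.* The trapezoid rule gives
$$\Delta_i\psi(F)=\tfrac12\Delta_i\cdot\{\psi'(F)+\psi'(F^{(i)})\}+O(\|\psi'''\|_\infty|\Delta_i|^3).$$
By (A.6), exchangeability, (A.7) and Hölder's inequality, every tame $F'$ satisfies
$$\mathbb E[F'\psi(F)]=\mathbb E[\Gamma(\tilde F',F)\psi'(F)]+O(\varepsilon^{3/2}\|\psi'''\|_\infty).$$
The choice $F'=F$ is (A.15). Taking $\psi(t)=t^2$ and using (A.5) gives the third moment.

For (A.16), take $F'=\varepsilon^{-1/2}G^\circ$. The statistic $\Gamma(\tilde F',F)$ has mean $\mathbb E[F'F]$ and standard deviation $O(\varepsilon^{3/4})$. The term $G_3$ is bounded by Cauchy–Schwarz. □

*Proof of Proposition 3.1(2).* Suppose that $\psi(t)=ct$ on $[-A,A]$ and $\|\psi'\|_\infty\lesssim1$. Since $\mathbb EW^4\lesssim1$, (A.5) and (A.16) give, for small $G$,
$$\mathbb E[G\psi(W)]=c\,\mathbb E[GW]+O(\varepsilon/A+\varepsilon^{5/4}[\psi]).\tag{A.17}$$
Fix $\omega\in C_c^\infty$ equal to one on $[-1,1]$. For $\psi\in C_c^\infty$, the function $g(t)=\psi'(t)-t\psi(t)$ has Gaussian mean zero. Hence $|\mathbb Eg(Y)|\le\|g'\|_1d_K(Y)$ for every $Y$.

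First take $\psi(t)=t^2\omega(t/A)$. Applying (A.15), and then (A.17) to $\psi'$ and $G=\tau-1$, gives
$$\mathbb Eg(W)=-\mathbb EW^3+O(\varepsilon/A+C_A\varepsilon^{5/4}).$$
This proves the first inequality.

Next take $\psi(t)=-\omega(t/A)$, so that $g(t)=t$ on $[-A,A]$. The same argument gives $\mathbb Eg(W)=O(\varepsilon/A+C_A\varepsilon^{5/4})$. Since $g$ has compact support,
$$|g(T)-g(W)+\tfrac12DWg'(W)|\le C_AD^2.$$
This follows from Taylor's formula when $|D|\le1/2$, and from boundedness otherwise. Applying (A.17) to $tg'(t)$ and $G=D$ yields
$$\mathbb Eg(T)=-\tfrac12\mathbb E[DW]+O(\varepsilon/A+C_A\varepsilon^{5/4}).\qquad\square$$

**Third moments.** For $F=W$, define
$$\gamma_1=n\mathbb E\ell^3,\qquad\gamma_2=n(n-1)\mathbb E[\ell_1\ell_2w_{12}],\qquad\gamma_3=n(n-1)\mathbb E[\ell_1w_{12}^2],$$
$$\gamma_4=\binom n2\mathbb Ew_{12}^3,\qquad\gamma_5=n(n-1)(n-2)\mathbb E[w_{12}w_{23}w_{31}].$$
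Expanding $W^3$, and multiplying (A.8) by $W$, we find
$$\begin{aligned}\mathbb EW^3&=\gamma_1+3\gamma_2+3\gamma_3+\gamma_4+\gamma_5,\\ \mathbb E[DW]&=\gamma_1+2\gamma_2+3\gamma_3+\gamma_4+\gamma_5+O(1/n).\end{aligned}\tag{A.18}$$
Since $|\ell|+\langle w\rangle\lesssim N/\sigma$ and $|w|\lesssim1/\sigma$, the inequality $2|ab|\le a^2+b^2$ gives
$$|\gamma_1|+|\gamma_2|\lesssim\frac N\sigma,\qquad|\gamma_3|+|\gamma_5|\lesssim\frac N\sigma\operatorname{Var}Q,\qquad|\gamma_4|\lesssim\frac{\operatorname{Var}Q}\sigma.\tag{A.19}$$
Finally, $|\sigma w-k|\le3N/n$ and $\mathbb E|\sigma w_{12}-k_{12}|\le3\mathbb E|k_{12}|$. Hence
$$\sigma^3\gamma_4=\binom n2\big\{\mathbb Ek_{12}^3+O(N/n)\,\mathbb E|k_{12}|\big\}.\tag{A.20}$$

### A.4 Proofs for square-integrable densities and arbitrary distributions

*Proof of Corollary 3.2.* Translations are continuous in $L^2$, so for $j=1,2,3$,
$$\|K\|_\infty^j\mathbb Ek_{12}^j=h^d\iint K(u)^jf(x)f(x-hu)\,dx\,du=h^d\Big\{\int K^j\int f^2+o(1)\Big\}.\tag{A.21}$$
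By (2.1), $\sigma^2\gtrsim n^2h^d$.

Put $\tilde f=|K_h|*f$, so that $\mu=nh^d\tilde f/\|K\|_\infty$. For every $a>0$,
$$\|\tilde f\|_\infty\le a\|K\|_1+h^{-d/2}\|K\|_2\|(f-a)_+\|_2.$$
Letting $h\to0$ and then $a\to\infty$ shows that $N/\sigma\to0$. If $n^2h^d\to\infty$, then $\varepsilon_0\to0$ and Proposition 3.1 applies.

Conversely, suppose that $n^2h^d$ is bounded along a subsequence. Then $\binom n2\mathbb E|k_{12}|\lesssim\sigma$. The function $\varphi(t)=\mathbb Ee^{itS/\sigma}$ satisfies $\varphi'(t)=i\sigma^{-1}\binom n2\mathbb E[k_{12}e^{itS/\sigma}]$. Let $S'$ be the sum over pairs in $\{3,\dots,n\}$. It is independent of $(X_1,X_2)$, and
$$\mathbb E[|S-S'-k_{12}|\mid X_1,X_2]\le2N,\qquad\mathbb E|S-S'|\le2N.$$
Thus $|\varphi'|\le C|\varphi|+o(1)$ on compact sets. Grönwall's inequality gives $\liminf|\varphi(t)|\ge e^{-C|t|}$, which excludes a standard normal limit. □

*Proof of Proposition 3.3.* (*Part A: the upper bound*) Choose $r_0\le1$ such that $K$ is bounded away from zero on $\{|u|\le r_0\}$. Partition $\mathbb R^d$ into cubes $C_a$, $a\in\mathbb Z^d$, of diameter $r_0h$. Let $p_a$ be their masses and $p_*=\max_ap_a$. By regularity, there is a summable sequence $(\omega_a)$, independent of $h$, such that
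$$c\,1\{a=b\}\le k(x,y)\le\omega_{a-b}\qquad(x\in C_a,\ y\in C_b).$$
The same holds for $1\{|x-y|\le h\}$. By Cauchy–Schwarz, for $j=1,2,3$,
$$\mathbb Ek_{12}^j\asymp\sum_ap_a^2\asymp p,\qquad M_1\asymp np,\qquad N\asymp np_*\lesssim n\sqrt p.$$
Moreover, $\mu\ge c_1N$ on a cube of mass $p_*$.

We may assume that $p$ is small and $n^2p$ is large, since the bound is otherwise trivial. Then (2.1) gives $\sigma^2\asymp n^2p+n\operatorname{Var}\mu(X)$. There are two cases.

- If $c_1N\le2M_1$, then $N/\sigma\lesssim\sqrt p$.
- Otherwise $\mu-M_1\ge c_1N/2$ on the heaviest cube. Then $\sigma^2\gtrsim np_*N^2\asymp N^3$, so $N/\sigma\lesssim\sigma^{-1/3}\lesssim(n^2p)^{-1/6}$.

In both cases $\varepsilon_0\lesssim p^{1/2}+(n^2p)^{-1/6}$, and Proposition 3.1 applies.

(*Part B: the exact order*) Now $M_1=O(1)$, so $\sigma^2\asymp n(M_1+M_2)$ and $\Lambda\asymp n(M_1+M_3)/\sigma^3$. We check that a constant multiple of $\Lambda$ is admissible.

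- The inequality $M_2\le M_1+M_3$ gives $1/\sigma\lesssim\Lambda$.
- Jensen's inequality gives $M_1^{3/2}\vee M_2^{3/2}\le M_1+M_3$, so $n^{-1/2}\lesssim\Lambda$.
- The heaviest cube gives $N^4\lesssim nM_3\lesssim\Lambda\sigma^3$, so $N^2/\sigma^2\lesssim(\Lambda/\sigma)^{1/2}\lesssim\Lambda$.

Also $\Lambda\lesssim(1+N)/\sigma\to0$ by Part A. This proves the upper bounds.

For the lower bounds, either hypothesis implies $M_1(M_1+M_2)=o(M_1+M_3)$. Since $k\ge0$, we have $\sigma\ell=\frac{n-1}n(\mu-M_1)$. In $\gamma_2$ we may replace $\sigma w$ by $k$, because $\ell$ is centered. Using also (A.20), we get
$$\sigma^3\gamma_1\ge cnM_3-3nM_1M_2,\quad\sigma^3\gamma_2\ge-2nM_1M_2,\quad\sigma^3\gamma_3\ge-nM_1^2,\quad\sigma^3\gamma_4\ge cnM_1.$$
Expanding the canonical projection gives
$$\sigma^3\mathbb E[w_{12}w_{23}w_{31}]=\mathbb E[k_{12}k_{23}k_{31}]-3\mathbb E[k_{12}k_{23}k_{34}]+3\mathbb Ek_{12}\,\mathbb E[k_{12}k_{23}]-(\mathbb Ek_{12})^3.$$
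Here $n^3\mathbb E[k_{12}k_{23}k_{34}]=n\mathbb E[\mu(X_2)k_{23}\mu(X_3)]\le M_3$, so $\sigma^3\gamma_5\ge-4M_3$. By (A.18), both $\mathbb EW^3$ and $\mathbb E[DW]$ are eventually at least $c\Lambda$. Proposition 3.1(2) gives the lower bounds.

(*Part C: the exponents*) Place atoms at distances larger than $h$, and far enough apart that $k$ vanishes between distinct atoms.

First let $P$ be uniform on $J$ atoms, with $J\to\infty$ and $J=o(\sqrt n)$. Then $p=1/J$, $\ell=0$, $\sigma^2\asymp n^2/J$ and $\varepsilon_0\asymp J^{-1/2}$. Eventually $\gamma_4\ge0$, and $\gamma_5\asymp n^3J^{-2}/\sigma^3\asymp J^{-1/2}$. Both distances are therefore of order $p^{1/2}$.

Next give one atom mass $a/n$ and spread the rest evenly over $\lceil n^2/a^3\rceil$ atoms, with $a\to\infty$ and $a^3=o(n)$. Then $np\to0$, $n^2p\asymp nM_1\asymp nM_2\asymp a^3$ and $nM_3\asymp a^4$. By Part B, both distances are of order $a^{-1/2}\asymp(n^2p)^{-1/6}$.

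In each example, the other term of the bound is negligible. □

### A.5 Proof for the Besov balls

*Proof of Proposition 3.4.* (*Part A: moments of $\tilde f$*) Suppose first that $s<d/2$. Cauchy–Schwarz on dyadic frequency shells gives $\|f-f_{\ge\rho}\|_\infty\lesssim\rho^{d/2-s}$ for $\rho\ge1$. This bound and (2.2) hold for $\tilde f$ too, up to constants. Splitting $f$ at $\rho=1/h$ gives
$$\|\tilde f\|_\infty\lesssim h^{s-d/2}+\|K_h\|_2h^s\lesssim h^{s-d/2}.$$

For large $t$, choose $\rho^{d/2-s}\asymp t$ so that the low-frequency part of $\tilde f$ is at most $t/2$. By Chebyshev's inequality, $\{\tilde f>t\}$ has Lebesgue measure $O(t^{-2}\rho^{-2s})=O(\rho^{-d})$. Integrating the two parts of $f$ over this set yields
$$\mathbb P(\tilde f(X)>t)\lesssim\rho^{-d/2-s}\asymp t^{-(d+2s)/(d-2s)}.$$
We integrate this tail up to $Ch^{s-d/2}$. For $s>d/4$, we first replace $s$ by a smaller value in $(d/4,d/2)$. The result is
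$$\mathbb E\tilde f^3\lesssim\begin{cases}h^{4s-d},&s<d/4,\\ \log n,&s=d/4,\\ 1,&s>d/4,\end{cases}\qquad\mathbb E\tilde f^2\lesssim\begin{cases}(1+h^{3s-d/2})\log n,&s<d/4,\\ 1,&s\ge d/4.\end{cases}\tag{A.22}$$
For $s>d/4$, the same argument gives $\|\tilde f\|_\infty\lesssim h^{-d/4}$. Applied to the level sets of $f$, it also gives $\|f\|_4\lesssim1$.

(*Part B: the upper bounds*) By (2.2), $\|f-f(\cdot-z)\|_2\le B\rho|z|+2B\rho^{-s}$ for $\rho\ge1$. Thus (A.21) holds uniformly over $\mathcal F_s$.

If $s\le d/4$, it follows that $\sigma^2\gtrsim n^2h^d\asymp h^{-4s}$. Therefore
$$\frac1\sigma+\frac{N^2}{\sigma^2}\lesssim h^{2s}\lesssim r_n,\qquad\frac{nM_3}{\sigma^3}\lesssim h^{d-2s}\,\mathbb E\tilde f^3\lesssim r_n.$$

If $s>d/4$, then $nh^d\to\infty$, and uniformly
$$\mathbb E(K_h*f-f)^2\le\|K_h*f-f\|_2\|K_h*f-f\|_4\|f\|_4\to0.$$
By (2.1) and $\operatorname{Var}f(X)\ge\delta$, we get $\sigma^2\gtrsim n^3h^{2d}$. Each of $1/\sigma$, $N^2/\sigma^2$ and $nM_3/\sigma^3$ is then $O(n^{-1/2})$.

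In all cases, $Cr_n$ is admissible for large $n$.

(*Part C: the lower bounds*) Let $s<d/4$. By (A.22) and $nh^d\asymp h^{d/2-2s}$,
$$\theta:=\frac{nM_2}{\sigma^2}\lesssim nh^d\,\mathbb E\tilde f^2\lesssim(h^{d/2-2s}+h^s)\log n.\tag{A.23}$$
Together with (2.1), this gives $\sigma\asymp1/r_n$. Neither fact uses regularity. For regular $K$ we have $p\asymp h^d$, so Proposition 3.3(2) applies along every sequence in $\mathcal F_s$. It gives case 1, because $\Lambda\gtrsim1/\sigma$.

In case 2, $\hat f$ is a multiple of the convolution of $|\xi|^{-3d/4}$ with a Gaussian. It is therefore $O((1+|\xi|)^{-3d/4})$, which gives (2.2). Since $nh^d\asymp1$, we have $\mu(x)\gtrsim|x|^{-d/4}$ for $h\le|x|\le1$. Thus $M_3\gtrsim\log n$, while $M_1+M_2\lesssim1$. Proposition 3.3(2) gives the result.

In case 3, $K_h*f\to f$ uniformly. Put $a_j=\mathbb Ef^j=(2\pi)^{-jd/2}(j+1)^{-d/2}$ and $\sigma_L^2=a_2-a_1^2$. Then
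$$\sqrt n\,\sigma_L^3\gamma_1\to\mathbb E(f-a_1)^3,\qquad\sqrt n\,\sigma_L^3\gamma_2\to\mathbb E[(f-a_1)^2f]>0.$$
Since $\operatorname{Var}Q\to0$, (A.19) shows that $\gamma_3,\gamma_4,\gamma_5$ are $o(n^{-1/2})$. The limit of $\sqrt n\,\sigma_L^3(\gamma_1+2\gamma_2)$ is
$$3a_3-7a_1a_2+4a_1^3=(2\pi)^{-3d/2}\big(3\cdot4^{-d/2}+4\cdot8^{-d/2}-7\cdot6^{-d/2}\big).$$
It is positive by the arithmetic–geometric mean inequality, because $4^38^4<6^7$. Both moments in (A.18) are thus of order $n^{-1/2}$, and Proposition 3.1(2) applies. □

### A.6 Proofs for the Edgeworth expansion and the intervals

*Proof of Proposition 4.1.* Take the admissible value $\varepsilon=Cr_n\asymp1/\sigma$. All estimates below are uniform in $f\in\mathcal F_s$ and $|x|\le\log(1/\varepsilon)$. Larger $|x|$ are then covered by monotonicity.

We expand the law of $F=F_x$ from Section A.3, noting that $F_0=W$. Its canonical kernel is $w_F=(w-xw_D/2)/\varsigma_x$, where $w$ and $w_D$ are the canonical kernels of $W$ and $D_2$. Put $\varphi(t)=\mathbb Ee^{itF}$ and $m_0=\langle w_F\rangle\lesssim1$.

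(*Part A: a finer envelope*) By (A.2), $n\mathbb E\langle w\rangle^2\lesssim\theta$. The kernel $w_D$ is a bounded combination of the kernels $\pi g^{(j)}$ from Lemma A.1. For $j=1,2$, we have $\langle g^{(j)}\rangle\lesssim\sqrt\varepsilon\langle w\rangle$. For $j=3$, we have
$$\langle g^{(3)}\rangle(y)\le n\mathbb E[|w(y,X)|\langle w\rangle(X)].$$
By Schur's test, the operator on $L^2(P)$ with kernel $n|w|$ has norm at most $\sup\langle w\rangle\lesssim\sqrt\varepsilon$. Hence
$$n\mathbb Em_0^2\lesssim\theta.\tag{A.24}$$
For $F$ we have $v\lesssim\varepsilon m_0$, so $\nu\lesssim\varepsilon\sqrt\theta+\varepsilon^2$. By (A.23), there is $c_0\in(0,1/4]$ such that $\nu\lesssim\varepsilon^{1+c_0}$, both for $F$ and for $W$.

(*Part B: low frequencies*) Put $\lambda=\mathbb EF^3=O(\varepsilon)$. Apply Lemma A.4 to $\psi(y)=e^{ity}$ and $G=\tau-1$. This gives
$$\varphi'(t)=-(t+i\lambda t^2/2)\varphi(t)+O\big(\varepsilon^{1+c_0}|t|(1+|t|)^3\big).$$
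Solving from $\varphi(0)=1$, and expanding $e^{-i\lambda t^3/6}$, we obtain
$$|\varphi(t)-e^{-t^2/2}(1-i\lambda t^3/6)|\lesssim\varepsilon^{1+c_0}(|t|+|t|^3).\tag{A.25}$$

(*Part C: high frequencies*) We claim that, for fixed $A\ge1$ and $j\ge2$, and all large $n$,
$$|\varphi(t)|^2\le C_{A,j}|t|^{-j}\qquad(1\le|t|\le A/\varepsilon).\tag{A.26}$$
Put $n_1=\lfloor n/2\rfloor$ and
$$Y(y)=\sum_{i\le n_1}\{w_F(X_i,y)-w_F(X_i',y)\},\qquad \Xi=n\iint\big[1-\cos t\{Y(y)-Y(y')\}\big]\,dP(y)\,dP(y').$$
Apply Jensen's inequality conditionally on $(X_l)_{l>n_1}$, write the squared modulus using the copies $X_i'$, and then integrate over $(X_l)_{l>n_1}$. This yields
$$|\varphi(t)|^2\le\mathbb E\Big|\int e^{itY}dP\Big|^{n-n_1}\le\mathbb Ee^{-\Xi/4}.$$

Deleting the $i$th summand of $Y$ changes $\Xi$ by at most $2|t|\{m_0(X_i)+m_0(X_i')\}$. The Doob martingale differences of $\Xi$ are therefore bounded by $2|t|\{m_0(X_i)+m_0(X_i')+2\mathbb Em_0\}$. The sum $\sum_im_0(X_i)^2$ has bounded independent terms and bounded mean, so its moments are bounded. Burkholder's inequality gives
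$$\|\Xi-\mathbb E\Xi\|_j\le C_j|t|.$$
By Markov's inequality, (A.26) follows once we show that $\mathbb E\Xi\ge c_At^2$.

For a kernel $g$, write $\square g=g_{13}-g_{14}-g_{23}+g_{24}$. Put $\varrho=\mathbb E[1-\cos(t\,\square w_F)\mid X_3,X_4]$. Then $1-\varrho$ is the squared modulus of a characteristic function, and $n\varrho\le2|t|\{m_0(X_3)+m_0(X_4)\}$. By (A.24),
$$\mathbb E\Xi=n\mathbb E[1-(1-\varrho)^{n_1}]\ge n\mathbb E[n_1\varrho-(n_1\varrho)^2]\ge\tfrac13n^2\mathbb E\varrho-C\theta t^2.$$
Now $\square w_F=(\square k/\sigma-x\,\square w_D/2)/\varsigma_x$. We use the inequalities
$$1-\cos(a+b)\ge\tfrac12(1-\cos a)-\tfrac12b^2,\qquad1-\cos\Big(\sum_la_l\Big)\ge\sum_l(1-\cos a_l)-\sum_{l<l'}|a_la_{l'}|.$$
We have $n^2\mathbb E(\square w_D)^2\lesssim\varepsilon^2$. The product of two distinct terms of $\square k$ has absolute mean at most $M_2/n^2$. With $t'=t/(\sigma\varsigma_x\|K\|_\infty)$, the computation in (A.21) therefore gives
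$$n^2\mathbb E\varrho\ge2n^2h^d\int f^2\int\{1-\cos(t'K(u))\}\,du-o(1)\,t^2.$$
The function $t'\mapsto t'^{-2}\int\{1-\cos(t'K)\}$ is continuous and has a positive limit at zero. It has no zeros, because a continuous non-constant $K$ cannot take its values in a lattice. Since $|t'|\lesssim A$ and $n^2h^d\asymp\sigma^2$, we conclude that $\mathbb E\Xi\ge c_At^2$.

(*Part D: conclusion*) Apply Esseen's smoothing inequality with cutoff $A/\varepsilon$. Use (A.25) for $|t|\le\varepsilon^{-c_0/4}$, and (A.26) with $j$ large beyond that point. The error is at most $o(\varepsilon)+C\varepsilon/A$. As $A$ is arbitrary,
$$\sup_z\Big|\mathbb P(F_x\le z)-\Phi(z)+\frac\lambda6(z^2-1)\phi(z)\Big|=o(\varepsilon).\tag{A.27}$$
The case $x=0$ is the expansion for $W$.

By Lemma A.4, the cubic polynomial $u\mapsto\mathbb E(W+u\varepsilon^{-1/2}D^\circ)^3$ is $O(\varepsilon)$ on $[-1,1]$. Its coefficients are therefore $O(\varepsilon)$, and $\lambda=\mathbb EW^3+O(|x|\varepsilon^{3/2})$. By (A.12) and $|\mathbb E[D_3W]|\lesssim\nu$,
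$$\Phi(x/\varsigma_x)=\Phi(x)+\tfrac12\mathbb E[DW]x^2\phi(x)+o(\varepsilon).$$

It remains to show that the right side of (A.14) is $o(\varepsilon)$. Fix $a\in(0,1)$ and put $z=x/\varsigma_x$. The probability there is at most
$$\mathbb P(|F_x-z|\le a\varepsilon)+\mathbb P\big(|F_x-z|\vee\varepsilon\le|x|R/(a\varsigma_x)\big).$$
The first term is at most $Ca\varepsilon+o(\varepsilon)$ by (A.27). The second is $O((\nu+\varepsilon^{3/2})/a)=o(\varepsilon)$ by (A.9) and (A.13). Letting $a\downarrow0$ completes the proof. □

*Proof of Corollary 4.2.* 1. Plancherel's identity and (2.2) give
$$\Big|\mathbb EU_n-\int f^2\Big|\le C_K\int_0^1rt^{r-1}\|f_{\ge t/h}\|_2^2\,dt\le b_n.$$
The interval covers $\int f^2$ on $\{V_n>0,\ |T|\le z_{1-\alpha/2}\}$, and $\mathbb P(V_n\le0)\le\mathbb ED^2\lesssim r_n^{3/2}$. The coverage bound follows from Proposition 3.4. For the length, $\mathbb E\,\mathrm{se}^2\le(1+\mathbb E|D|)\operatorname{Var}U_n$. By (2.1), (A.22) and (A.23), $\operatorname{Var}U_n\lesssim n^{-1}+h^{4s}$.

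2. On a ball of $L^\infty$, we have $N\lesssim nh^d\to0$. By (A.19), all terms of (A.18) other than $\gamma_4$ are $o(r_n)$. By (2.1), (A.20), (A.21) and (A.23), $\gamma_4=\gamma+o(r_n)$. Proposition 4.1 now gives the expansion.

Since $\mathbb E(U_n-\int f^2)^2\lesssim r_n^2$ and $\int f^2\ge\delta$, Chebyshev's inequality gives $\mathbb P(|\hat\gamma-\gamma|>ar_n)=O(r_n^2)$ for each $a>0$. Up to this error, $\mathbb P(T\le\hat c(x))$ lies between the values of the distribution function of $T$ at $x-(\gamma\pm ar_n)(2x^2+1)/6$. By the expansion, both values equal $\Phi(x)+O(ar_n)+o(r_n)$, and we let $a\downarrow0$. The one-sided bounds follow as in part 1. □
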